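\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
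\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}

\title{Partial causal detectability of descriptor systems with incommensurate delays:\\
criteria for functional estimators that hold for almost all delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a functional of the semistate of a rectangular linear descriptor system with $k\ge2$ point delays. An estimator may be nonlinear or infinite dimensional, but it must converge exponentially and have a finite gain from disturbances in all equations. For every system and Lebesgue almost every delay vector, we prove that an estimator using finitely many derivatives of the data exists if, and only if, the system is nonanticipating and partially detectable with a margin. We then characterize derivative-free estimators for systems that have more equations (outputs included) than unknowns and satisfy a generic transversality condition. For almost all delays, such an estimator exists if, and only if, partial detectability and a rank condition at infinite frequency hold. For a residual set of delays, the exact criterion involves a stronger rank condition, and an example with three delays separates the two. As a consequence, almost every system with more equations than unknowns has derivative-free estimators of its differential variables with any prescribed rate.
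\end{abstract}

\section{Introduction}
The subject of this article is the linear descriptor system
\begin{subequations}\label{sys}
\begin{align}
E\dot x&=A(\sigma)x+B(\sigma)u+d_1,\\
y&=C(\sigma)x+D(\sigma)u+d_2,\\
z&=K(\sigma)x,
\end{align}
\end{subequations}
with $k\ge2$ delays $h=(h_1,\dots,h_k)\in(0,\infty)^k$. Here $\sigma=(\sigma_1,\dots,\sigma_k)$ and $(\sigma_jf)(t)=f(t-h_j)$. The matrix $E\in\R^{m\times n}$ is constant, and $A,B,C,D,K$ are real polynomial matrices in $k$ variables. The input $u$ and the output $y(t)\in\R^p$ are known, $d=(d_1,d_2)$ is a disturbance, and $z$ is to be estimated. No regularity is assumed, and $m\ne n$ is allowed. Unknown inputs, difference equations and neutral terms can therefore be included by enlarging $x$. A \emph{trajectory} is a tuple $(x,u,y,z,d)$ of locally bounded measurable functions on $\R$ such that $Ex$ is locally absolutely continuous on $[0,\infty)$ and \eqref{sys} holds for almost all $t\ge0$.

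As in the delay-free theory, estimators fall into two classes, according to whether they may differentiate the data. Put $\|f\|_{\alpha,t}=\esssup_{0\le\tau\le t}e^{\alpha\tau}|f(\tau)|$.

\begin{definition}\label{def:est}
A map from records $v=(u,y)|_{[0,\infty)}$ to functions $\hat z$ is a \emph{functional estimator of index $\nu\in\{0,1,\dots\}$ and rate $\alpha>0$} if there is $\gamma>0$ such that every trajectory admits a constant $c$ with
\begin{equation}\label{eq:est}
\|\hat z-z\|_{\alpha,t}\le c+\gamma\sum_{j=0}^{\nu}\|d^{(j)}\|_{\alpha,t}\qquad\text{for all }t\ge0 .
\end{equation}
For $\nu\ge1$ only smooth trajectories are considered. An estimator of index $0$ is \emph{derivative-free}.
\end{definition}

For $d=0$ the error decays exponentially, however large the free components of $x$ are. The definition imposes no structure on the map. The estimators that we construct are causal convolutions, and for them $c$ depends only on an initial segment of the trajectory.

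Without delays, the existence question is settled. Hautus \cite{Hau} treated systems with unknown inputs, and the full semistate of a descriptor system is treated in \cite{HM,BR}. Jaiswal, Berger and Tomar \cite{JBT} proved that a functional of a rectangular descriptor system has an ODE estimator exactly when the system is partially causal detectable, and they expressed this property by rank conditions. Their theorem is our starting point. Related rank conditions for unknown inputs are given by Darouach \cite{Dar}.

For commensurate delays there is an algebraic theory based on a B\'ezout ring \cite{GL}. Observer designs over the ring of delay operators are surveyed by Sename \cite{Sen}, and Bejarano and Zheng \cite{BZ} give a testable condition for reconstructing a functional of a descriptor system. Trinh, Nam and Fernando \cite{TNF} characterize functional observers of several prescribed structures when the state delay and the output delay differ.

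For incommensurate delays the B\'ezout property fails \cite{GVZ}. Quasi-polynomials without a common zero can be simultaneously very small at high frequencies, and division by them depends on the arithmetic of the delays \cite{PM,BY}. The same small divisors cause a loss of derivatives in the observation of networks of strings \cite{DZ}. Criteria for delay difference equations exclude them by a rank condition on the closure of the frequency response \cite{CFMS}. It is thus natural to ask whether any rank criterion of the kind found in \cite{JBT} survives when small divisors are present. We obtain the following answers.

\begin{enumerate}
\item[(i)] For \emph{every} system \eqref{sys} and almost every $h$, an estimator of finite index exists if, and only if, the system is nonanticipating and partially detectable with a margin. The nonzero hidden modes are the nonzero roots of one quasi-polynomial, which is obtained from a greatest common divisor (Theorem~\ref{thm:all}).
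\item[(ii)] Suppose that $m+p>n$ and that the algebraic part of the system is transversal at $h$. This is an open condition of full measure. For almost every such $h$, a derivative-free estimator exists if, and only if, the system is partially detectable and satisfies the rank condition \eqref{eq:pc}. For a residual set of such $h$, the exact criterion is partial detectability together with the stronger condition \eqref{eq:spc} (Theorem~\ref{thm:main}).
\item[(iii)] If $m+p>n$, then for almost every $(A,C,h)$ the vector $Ex$ has derivative-free estimators of every rate, regardless of the number of delays (Corollary~\ref{cor}).
\end{enumerate}

The gap in (ii) occurs. In Example~\ref{ex1}, a derivative-free estimator exists for almost all delays in an open set, whereas no estimator of any index exists on a residual subset of it. No design method whose conditions persist under small changes of the delays can produce these estimators.

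The main step is to show that, for almost all delays, the small divisors of a transversal system cost at most one derivative. We combine an average over the delays with H\"ormander's $\bar\partial$ method \cite{Hor}. The results have two limitations. We do not characterize derivative-free estimators without transversality, and Example~\ref{ex2} shows that the criterion in (ii) can then fail. Also, our kernels need not have a realization by finitely many integrators and delay lines.

Section~\ref{sec:pre} contains the algebraic and analytic tools. Section~\ref{sec:pcd} introduces the system properties and relates the rank conditions to local division. The existence theorems are proved in Section~\ref{sec:est} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} lists open questions.

Our notation is as follows. We set
\[
\bar E=\begin{bmatrix}E\\0\end{bmatrix},\quad
\bar A=\begin{bmatrix}A\\C\end{bmatrix},\quad
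\bar B=\begin{bmatrix}B&0\\D&-I\end{bmatrix},\quad
G(s,\zeta)=s\bar E-\bar A(\zeta),\quad q=m+p-n,
\]
so that the first two equations of \eqref{sys} read $G(\frac{d}{dt},\sigma)x=\bar B(\sigma)v+d$. We write $\eps=1/(s+1)$. A subscript $h$ denotes the substitution $\zeta_j=e^{-h_js}$. If $h$ is rationally independent, this substitution is injective on $\C[s,\zeta]$. For a ring $\mathcal R$, the formula $K\in\mathcal RG$ means that $K=XG$ for a matrix $X$ over $\mathcal R$. The ring of holomorphic germs at $a$ is $\cO_a$. ``Almost every'' refers to Lebesgue measure, and a set is residual if its complement is meagre. The positive constants $c$ and $M$ may change from line to line.

\section{Preliminaries}\label{sec:pre}
Let $\cA$ be the ring of Laplace transforms of complex measures $\mu$ on $[0,\infty)$ such that $\int e^{\alpha t}\,d|\mu|<\infty$ for some $\alpha>0$. By the Paley--Wiener theorem and the Cauchy--Schwarz inequality, $\cA$ contains the Hardy space $H^2$ of every half-plane $\re s>-\beta$ with $\beta>0$. Hence $\cT=\bigcup_{\nu\ge0}(s+1)^\nu\cA$ consists of the functions that are holomorphic and polynomially bounded on some such half-plane.

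\begin{proposition}\label{prop:val}
Let $\val$ be a valuation on a field $\mathbb F$, with valuation ring $\cV$, and let the valuation of a vector be the least valuation of its entries. For matrices $G,K$ over $\mathbb F$ with $n$ columns, $K\in\cV G$ if, and only if, $\val(K\xi)\ge\val(G\xi)$ for all $\xi\in\mathbb F^n$.
\end{proposition}
\begin{proof}
Necessity is clear. Elimination with pivots of least valuation makes $G$ diagonal by row and column operations that are invertible over $\cV$. For diagonal $G$, it suffices to test the unit vectors.
\end{proof}

A \emph{quasi-polynomial} is a finite sum $f(s)=\sum_\tau P_\tau(s)e^{-\tau s}$ with real $\tau$ and polynomials $P_\tau$. Put $w(s)=1+|\re s|+\log(1+|s|)$. The next estimate is classical.

\begin{lemma}\label{lm:qp}
Let $f\ne0$ be a quasi-polynomial with zero set $Z$. There is an integer $M$ such that every disc of radius one contains at most $M$ zeros and
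\[
|f(s)|\ge e^{-Mw(s)}\min\{1,\dist(s,Z)\}^M\qquad\text{for all }s\in\C .
\]
\end{lemma}
\begin{proof}
The translates $\eta\mapsto f(s+\eta)$ lie in a finite-dimensional space spanned by functions $\eta^ie^{-\tau\eta}$. For a fixed $\tau$ occurring in $f$, the top coefficient is a nonzero constant times $e^{-\tau s}$. The translate therefore has norm at least $e^{-Mw(s)}$.

Each $g_0$ on the unit sphere of this space is free of zeros on some circle $|\eta|=\varrho\in(1,2)$. All $g$ near $g_0$ have the same number of zeros $\eta_i$ inside that circle. The minimum principle for $g/\prod(\eta-\eta_i)$ gives $|g(0)|\ge c\prod|\eta_i|$, with $c$ locally uniform. Compactness of the sphere finishes the proof.
\end{proof}

\begin{proposition}[{\cite[Thm.~1]{Hor}}]\label{prop:hor}
Let $F_1,\dots,F_N$ be entire, with $e^{-Mw}\le\sum|F_i|\le e^{Mw}$. Then $\sum\varphi_iF_i=1$ for some entire $\varphi_i$ and some $M'$ with $|\varphi_i|\le e^{M'w}$.
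\end{proposition}

At high frequencies the phases of rationally independent delays decouple, cf.\ \cite{AH}. Accordingly, we set
\[
\zeta_h(\rho,\theta)=\big(e^{-\rho h_j+i\theta_j}\big)_{j=1}^k,\qquad
\Sigma_h=\{\zeta_h(\rho,\theta):\rho\ge0,\ \theta\in\R^k\}\cup\{0\}.
\]
The set $\Sigma_h$ is compact. The following lemma goes back to Arens and Singer \cite{AS}.

\begin{lemma}\label{lm:AS}
If $g_1,\dots,g_N\in\C[\zeta]$ have no common zero on $\Sigma_h$, then $\sum a_ig_{i,h}=1$ for some $a_i\in\cA$.
\end{lemma}
\begin{proof}
For small $\alpha>0$ there is no common zero $\zeta_h(\rho,\theta)$ with $\rho\ge-\alpha$. Let $\kappa$ be a character of the Banach algebra of discrete measures on $[0,\infty)$ with weight $e^{\alpha t}$. The function $\tau\mapsto e^{-\alpha\tau}|\kappa(\delta_\tau)|$ is multiplicative and bounded by one, hence nonincreasing. Thus $|\kappa(\delta_\tau)|=e^{-\rho\tau}$ for $\tau>0$, with $\rho\in[-\alpha,\infty]$. It follows that $\kappa$ does not annihilate all $g_{i,h}$, so these lie in no maximal ideal.
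\end{proof}

\begin{lemma}\label{lm:BR}
Let $\ell,q\ge1$, and let $\Omega$ be a polydisc centered at $0$ whose coordinates include the entries of an $(\ell+q)\times\ell$ matrix $\Xi$. The set $\Omega^1$ on which $\dim\ker\Xi=1$ is a connected complex manifold of codimension $q+1$, and it is dense in the set on which $\ker\Xi\ne0$. If a holomorphic matrix $L$ satisfies $\ker\Xi\subseteq\ker L$ on $\Omega^1$, then $L\in\cO_a\Xi$ for every $a\in\Omega$.
\end{lemma}
\begin{proof}
The matrices with a $j$-dimensional kernel form a connected manifold of codimension $j(q+j)$, which is invariant under scaling. Those with $j\ge2$ are limits of those with $j=1$. This gives the assertions on $\Omega^1$.

Near a point of $\Omega^1$, a Schur complement reduces $\Xi$ to a column of $q+1$ coordinate functions. A function that vanishes on their zero set lies in their ideal. Hence the class of each row of $L$ in $\mathcal Q=\cO^{1\times\ell}/\cO^{1\times(\ell+q)}\Xi$ is supported in codimension greater than $q+1$.

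The maximal minors of $\Xi$ generate an ideal of grade $q+1$ at each point of their zero set. In this situation the Buchsbaum--Rim complex is a free resolution of $\mathcal Q_a$ of length $q+1$ \cite[\S A2.6]{Eis}. By the Auslander--Buchsbaum formula, every associated prime of $\mathcal Q_a$ has height at most $q+1$. The classes of the rows of $L$ are therefore zero.
\end{proof}

We use two further standard facts. First, $\cO_a$ is faithfully flat over the algebraic local ring at $a$. Thus, for polynomial matrices $K$ and $H$, the relation $K\in\cO_aH$ implies a polynomial identity $gK=XH$ with $g(a)\ne0$. Second, if a smooth family of maps is jointly a submersion, then almost every member of the family is transversal to a given submanifold \cite[Ch.~2]{GP}. We refer to this as parametric transversality.

\section{Partial causal detectability}\label{sec:pcd}
Since $d$ enters every equation, the properties below involve neither $B$ nor $D$, in contrast with \cite{JBT}. We begin with two properties of arbitrary systems.

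\begin{definition}
A number $\lambda\in\C$ is a \emph{hidden mode} if some function $x(t)=P(t)e^{\lambda t}$, with $P$ a polynomial vector, satisfies $G(\frac d{dt},\sigma)x=0$ and $K(\sigma)x\ne0$. Let $\Lambda_h$ be the set of hidden modes. System \eqref{sys} is \emph{partially detectable} if $\re\lambda<0$ on $\Lambda_h$. It is so \emph{with a margin} if $\sup\re\Lambda_h<0$.
\end{definition}

These functions $x$ are the residues at $\lambda$ of $e^{st}\xi(s)$, where $\xi$ is a meromorphic germ. Such a residue is annihilated by $G$ exactly when $G_h\xi$ is holomorphic at $\lambda$, and likewise for $K$. Proposition~\ref{prop:val} therefore gives
\begin{equation}\label{eq:hidden}
\lambda\notin\Lambda_h\iff K_h\in\cO_\lambda G_h .
\end{equation}

For a quasi-polynomial $f\ne0$, let $\ord f$ be the least $\tau$ with $P_\tau\ne0$. This extends to a valuation on the field of fractions, and $\lambda^{-1}\log|f(\lambda)|\to-\ord f$ as $\lambda\to+\infty$.

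\begin{definition}
System \eqref{sys} is \emph{nonanticipating} if $K_h\in\cV G_h$, where $\cV$ is the valuation ring of $\ord$.
\end{definition}

The property says that $z$ can be expressed formally without time advances. It is tested by the elimination in Proposition~\ref{prop:val}. By Cramer's rule,\begin{equation}\label{eq:na}
\text{it holds whenever the pencil }G(s,0)\text{ has full column normal rank.}
\end{equation}

For the rest of this section let $q\ge1$. After constant changes of coordinates, we have
\begin{equation}\label{eq:blocks}
\bar E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad
\bar A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&S\end{bmatrix},\quad
H(\eps,\zeta):=\begin{bmatrix}\eps I&0\\0&I\end{bmatrix}G
=\begin{bmatrix}I-\eps(I+A_{11})&-\eps A_{12}\\-A_{21}&-S\end{bmatrix}.
\end{equation}
The \emph{algebraic part} $S(\zeta)$ has $q$ more rows than columns. The matrix $H$ is polynomial in $(\eps,\zeta)$, and $\ker H(0,\zeta)=0\oplus\ker S(\zeta)$. Moreover, $H_h$ has entries in $\cA$ and $H_h\in\cA G_h$.

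\begin{definition}
System \eqref{sys} is \emph{transversal at $h$} if $S(0)$ has full column rank and the maps
\[
(\rho,\theta)\mapsto S(\zeta_h(\rho,\theta))\quad(\rho>0),\qquad \theta\mapsto S(\zeta_h(0,\theta))
\]
are transversal, over $\R$, to every manifold of complex matrices of fixed rank. The set of all such $h$ is denoted by $U$.
\end{definition}

Explicitly, wherever $S$ loses rank, the partial derivatives must induce maps $\ker S\to\operatorname{coker}S$ that span all such maps over $\R$. A loss of rank on $\Sigma_h$ is permitted, and it is the source of the small divisors.

\begin{definition}
Let $h\in U$. System \eqref{sys} is \emph{partially causal} if
\begin{equation}\label{eq:pc}
\rank\begin{bmatrix}E&A(\zeta)\\0&E\\0&C(\zeta)\\0&K(\zeta)\end{bmatrix}
=\rank\begin{bmatrix}E&A(\zeta)\\0&E\\0&C(\zeta)\end{bmatrix}\qquad\text{for all }\zeta\in\Sigma_h .
\end{equation}
It is \emph{strongly partially causal} if there are $R>0$ and a neighborhood $V$ of $\Sigma_h$ in $\C^k$ such that
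\begin{equation}\label{eq:spc}
\rank\begin{bmatrix}\lambda E-A(\zeta)\\C(\zeta)\\K(\zeta)\end{bmatrix}
=\rank\begin{bmatrix}\lambda E-A(\zeta)\\C(\zeta)\end{bmatrix}\qquad\text{for all }|\lambda|>R,\ \zeta\in V .
\end{equation}
It is \emph{(strongly) partially causal detectable} if it is (strongly) partially causal and partially detectable.
\end{definition}

Both conditions are the inclusion $\ker H\subseteq\ker K$. In \eqref{eq:pc} it is required on $\{0\}\times\Sigma_h$, and in \eqref{eq:spc} at all nearby points with $\eps\ne0$. Note that \eqref{eq:pc} always holds for $K=E$.

We next describe the local form of a transversal system. Let $h\in U$, and suppose that $\ker S$ has dimension $\ell\ge1$ at $\zeta^0\in\Sigma_h$. Take the Schur complement of $H$ with respect to the upper left block together with a maximal invertible submatrix of $S(\zeta^0)$. Near $(0,\zeta^0)$ this gives
\begin{equation}\label{eq:schur}
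L_1HL_2=\diag(I,\Xi),\qquad \Xi(0,\zeta^0)=0,
\end{equation}
where $L_1,L_2$ are holomorphic and invertible and $\Xi$ has size $(\ell+q)\times\ell$. Transversality at this point means that $\Xi(0,\zeta_h(\rho,\theta))$ is a real submersion in $(\rho,\theta)$, and in $\theta$ alone if $\rho=0$.

\begin{proposition}\label{prop:gen}
Fix $E$, dimensions with $q\ge1$, and a positive bound on the degrees of $A$ and $C$. The triples $(A,C,h)$ for which \eqref{sys} is transversal at $h$ form an open set of full measure. Moreover, $\Lambda_h=\emptyset$ for almost every triple.
\end{proposition}
\begin{proof}
Since $S(0)$ is injective, the rank can drop only for $\rho$ in a bounded interval. The submersion property of $\Xi$ is open and implies transversality at all nearby points. Compactness now gives openness.

Fix a rationally independent $h$. If $\zeta\notin\R^k$, the real coefficients of $S$ are mapped linearly onto all complex values of $S(\zeta)$, so parametric transversality applies there. The real points of $\Sigma_h$ lie on finitely many curves, where the coefficients are mapped onto all real matrices. Real rank-deficient matrices have codimension $q+1\ge2$, so almost every $S$ avoids them on these curves.

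The same argument applies to $G_h(s)$. For real $s$, one parameter is compared with codimension $q+1$. For nonreal $s$, the vector $(e^{-h_js})_j$ is not real, and two parameters are compared with real codimension $2q+2$. Thus, for almost all coefficients, $G_h$ has full column rank everywhere. Fubini's theorem completes the proof.
\end{proof}

In \eqref{eq:schur}, the variable $\eps$ and the entries of $\Xi$ are part of a holomorphic coordinate system. We call a small polydisc $\Omega$ in these coordinates a \emph{chart}. On the connected manifold $\Omega^1$ of Lemma~\ref{lm:BR}, the kernel of $H$ is a holomorphic line bundle. Let $\iota(\Omega)\in\{0,1,\dots,\infty\}$ be the order to which $K|_{\ker H}$ vanishes along the connected hypersurface $\Omega^1\cap\{\eps=0\}$.

Fix countably many charts that cover all points $(0,\zeta)$ with $\zeta\in\bigcup_{h\in U}\Sigma_h$ at which $H$ loses rank. Let $\iota(h)$ be the least order of those charts that contain such a point with $\zeta\in\Sigma_h$, and let $\iota(h)=\infty$ if there is none.

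\begin{lemma}\label{lm:local}
The following statements hold for $h\in U$.
\begin{enumerate}
\item[(a)] If $\iota(h)\ge1$, then $K\in\cO_\zeta H(0,\cdot)$ for all $\zeta\in\Sigma_h$. If $\iota(h)=\infty$, then $K\in\cO_{(0,\zeta)}H$ for all $\zeta\in\Sigma_h$.
\item[(b)] The system is strongly partially causal if, and only if, $\iota(h)=\infty$.
\item[(c)] For almost every $h$ with $\iota(h)<\infty$, there is a point $\zeta^*=\zeta_h(\rho^*,\theta^*)$ with $\rho^*>0$ such that $(0,\zeta^*)\in\Omega^1$ for a chart $\Omega$ of order $\iota(h)$, and $\eps^{-\iota(h)}K|_{\ker H}$ does not vanish at $(0,\zeta^*)$.
\end{enumerate}
In particular, for almost every $h\in U$, partial causality implies $\iota(h)\ge1$.
\end{lemma}
\begin{proof}
(a) The claim is trivial where $H$ has full column rank. At the other points use \eqref{eq:schur}, and apply Lemma~\ref{lm:BR} to the last $\ell$ columns of $KL_2$. This is done on $\Omega\cap\{\eps=0\}$ in the first case and on $\Omega$ in the second.

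(b) If $\iota(h)=\infty$, then (a) and compactness give \eqref{eq:spc}. Conversely, \eqref{eq:spc} makes $K|_{\ker H}$ vanish on a nonempty open subset of each relevant $\Omega^1$. By the identity theorem it vanishes on all of $\Omega^1$.

(c) For a chart of finite order, the zeros of $\eps^{-\iota(\Omega)}K|_{\ker H}$ form a proper analytic subset of $\Omega^1\cap\{\eps=0\}$. The union $N\subset\C^k$ of these subsets is a countable union of complex manifolds of codimension at least $q+2$. The map $(h,\rho,\theta)\mapsto\zeta_h(\rho,\theta)$ is a submersion for $\rho>0$. Hence, for almost every $h$, the set $\zeta_h^{-1}(N)\cap\{\rho>0\}$ is a countable union of manifolds of real codimension at least $2q+4$.

Take a chart that attains $\iota(h)$, and a point of $\{0\}\times\Sigma_h$ in it at which $H$ loses rank. By the submersion property, there are nearby points of $\{0\}\times\Sigma_h$ with $\rho>0$ and a one-dimensional kernel. Their parameters $(\rho,\theta)$ form a nonempty manifold of real codimension $2q+2$. It cannot be contained in $\zeta_h^{-1}(N)$.

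Finally, if $\iota(h)=0$, then \eqref{eq:pc} fails at $\zeta^*$.
\end{proof}

\section{Functional estimators}\label{sec:est}
We first reduce the existence of an estimator to a division problem. Call a function \emph{elementary} if it is a finite, possibly empty, product of factors $b_\lambda=(s-\lambda)/(s+1)$.

\begin{lemma}\label{lm:nec}
If an estimator of index $\nu$ and rate $\alpha$ exists, then $\re\lambda\le-\alpha$ on $\Lambda_h$, and
\begin{equation}\label{eq:freq}
|K_h(\lambda)\xi|\le2\gamma(1+|\lambda|)^\nu|G_h(\lambda)\xi|\qquad\text{for all }\re\lambda>-\alpha,\ \xi\in\C^n .
\end{equation}
\end{lemma}
\begin{proof}
Every smooth $x$ defines a trajectory with $v=0$ and $d=G(\frac d{dt},\sigma)x$. It produces the same estimate as the zero trajectory. Thus \eqref{eq:est} gives
\[
\|K(\sigma)x\|_{\alpha,t}\le c+\gamma\sum_{j\le\nu}\|d^{(j)}\|_{\alpha,t}.
\]
For complex $x$ the same holds with $2\gamma$. Let $\re\lambda>-\alpha$. If $x=P(t)e^{\lambda t}$ and $d=0$, then $K(\sigma)x=O(e^{-\alpha t})$, and hence $K(\sigma)x=0$. For $x=e^{\lambda t}\xi$, divide by $e^{(\alpha+\re\lambda)t}$ and let $t\to\infty$ to obtain \eqref{eq:freq}.
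\end{proof}

\begin{lemma}\label{lm:suff}
Let \eqref{sys} be partially detectable, and let $b\,\eps^\nu K_h\in\cA G_h$ for an elementary $b$. Then $\eps^\nu K_h\in\cA G_h$, and there is a causal linear estimator of index $\nu$.
\end{lemma}
\begin{proof}
If $\re\lambda<0$, then $b_\lambda$ is a unit of $\cA$. Let $\re\lambda\ge0$. If $f\in\cA$ vanishes at $\lambda$, then $f/(s-\lambda)$ belongs to $H^2$ of a half-plane $\re s>-\beta$, so $f/b_\lambda\in\cA$. Thus $b_\lambda$ generates the maximal ideal of functions vanishing at $\lambda$. The localization of $\cA$ at this ideal is a valuation ring for the order of vanishing at $\lambda$.

By \eqref{eq:hidden} and Proposition~\ref{prop:val}, the ideal $\{g\in\cA:g\eps^\nu K_h\in\cA G_h\}$ lies in none of these maximal ideals. It contains $b$, so it lies in no maximal ideal at all. Therefore $\eps^\nu K_h=XG_h$, where $X$ is the transform of a matrix measure $\mu$ with $\int e^{\alpha t}\,d|\mu|<\infty$ for some $\alpha>0$. We may replace $\mu$ by its real part.

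Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\begin{equation}\label{eq:filter}
\hat z=\mu*\big(\tfrac d{dt}+1\big)^\nu\bar B(\sigma)(\psi v).
\end{equation}
Along a trajectory, $G(\frac d{dt},\sigma)(\psi x)=\bar B(\sigma)(\psi v)+\psi d+r$. Here $r$ is bounded and has compact support in $[0,\infty)$, and it is smooth if the trajectory is. Consequently,
\[
K(\sigma)(\psi x)-\hat z=\mu*\big(\tfrac d{dt}+1\big)^\nu(\psi d+r).
\]
Since $K(\sigma)(\psi x)=z$ for large $t$, this proves \eqref{eq:est}.
\end{proof}

The next lemma bounds the small divisors of an arbitrary system. Its proof eliminates one delay at a time.

\begin{lemma}\label{lm:small}
Let $f_1,\dots,f_N\in\C[s,\zeta]$ have greatest common divisor $1$. For almost every $h$, the functions $f_{i,h}$ have no common zero in $\C\setminus\{0\}$, and there is $M$ with
\[
\sum_i|f_{i,h}(s)|\ge e^{-Mw(s)}\qquad\text{for }|s|\ge1 .
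\]
\end{lemma}
\begin{proof}
We use induction on the number of delays, starting from zero, where the claim follows from a B\'ezout identity in $\C[s]$. Write $\zeta=(\zeta',\zeta_k)$ and $h=(h',h_k)$.

\step{1} By Gauss's lemma, the $f_i$ are coprime in $\C(s,\zeta')[\zeta_k]$. Their ideal therefore contains a nonzero $f_0\in\C[s,\zeta']$. The coefficients of all the $f_i$ with respect to $\zeta_k$ also have greatest common divisor $1$. Fix a rationally independent $h'$ for which the lemma holds for these coefficients.

Let $s_j$ be the nonzero zeros of $f_{0,h'}$. They do not depend on $h_k$, they stay away from $0$, and $\sum_je^{-3w(s_j)}<\infty$ by Lemma~\ref{lm:qp}. For each $j$, one of the polynomials $f_i(s_j,e^{-h's_j},\cdot)$ has a coefficient of modulus at least $e^{-Mw(s_j)}$. Call it $P_j$. Bounding its coefficients in terms of its roots $r$ gives
\begin{equation}\label{eq:roots}
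|P_j(\zeta_k)|\ge e^{-Mw(s_j)}\prod_r\frac{|\zeta_k-r|}{1+|r|}.
\end{equation}

\step{2} Fix $T>0$. For $s\ne0$, $r\in\C$ and $0<\eta\le\frac12$, let $J$ be the set of $t\in(0,T)$ with $|e^{-ts}-r|\le\eta(1+|r|)$. If $J\neq\emptyset$, then $1+|r|\le4e^{Tw(s)}$. Any $t,t'\in J$ therefore satisfy
\[
|e^{-(t-t')s}-1|\le8\eta e^{2Tw(s)}.
\]
If $|t-t'|\le1/|s|$, the left side is at least $|t-t'||s|/4$. Covering $(0,T)$ by intervals of length $1/|s|$, we find
\[
|J|\le32\eta e^{2Tw(s)}(T+1/|s|).
\]

Apply this to all $s_j$ and all roots of $P_j$, with $\eta=\eta_0e^{-(2T+3)w(s_j)}$. The sets $J$ have total measure $O(\eta_0)$. As $\eta_0\in(0,\frac12]$ and $T$ are arbitrary, \eqref{eq:roots} shows that almost every $h_k$ admits an $M$ with
\begin{equation}\label{eq:atzeros}
\sum_i|f_{i,h}(s_j)|\ge e^{-Mw(s_j)}\qquad\text{for all }j .
\end{equation}
In particular, there is no nonzero common zero.

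\step{3} The derivatives of the $f_{i,h}$ are bounded by $e^{Mw}$, and $w$ is Lipschitz. Hence, for large $M'$, a bound of the form \eqref{eq:atzeros} holds at every $s$ within distance $e^{-M'w(s)}$ of some $s_j$. At all other points with $|s|\ge1$, Lemma~\ref{lm:qp} gives $|f_{0,h'}|\ge e^{-M''w}$. This suffices, because $|f_{0,h'}|\le e^{Mw}\sum_{i\ge1}|f_{i,h}|$. The conclusion defines a Borel set of delay vectors, so Fubini's theorem completes the induction.
\end{proof}

Let $\chi$ be the greatest common divisor of the ideal
\[
\mathcal J=\{g\in\C[s,\zeta]: gK\in\C[s,\zeta]\,G\},
\]
with $\chi=0$ if $\mathcal J=0$. The polynomial $\chi$ does not depend on $h$.

\begin{theorem}\label{thm:all}
For every system \eqref{sys} and almost every $h$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] The system is nonanticipating and partially detectable with a margin.
\item[(ii)] A functional estimator of finite index exists.
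\item[(iii)] A functional estimator of the form \eqref{eq:filter} exists.
\end{enumerate}
Moreover, for almost every $h$, $\Lambda_h\setminus\{0\}=\{\lambda\ne0:\chi_h(\lambda)=0\}$.
\end{theorem}
\begin{proof}
Let $h$ be rationally independent. If $\mathcal J=0$, then appending $K_h$ raises the normal rank of $G_h$. In that case $\Lambda_h=\C$, and all three statements fail. Otherwise, $\mathcal J$ has generators $\chi f_1,\dots,\chi f_N$, where the $f_i$ have greatest common divisor $1$. We apply Lemma~\ref{lm:small} to finitely many families below and discard the resulting null sets.

\step{1} We determine the hidden modes. If $\lambda\ne0$ and $\chi_h(\lambda)\ne0$, then some $\chi_hf_{i,h}$ is nonzero at $\lambda$. Hence $\lambda\notin\Lambda_h$ by \eqref{eq:hidden}.

Conversely, let $\chi_0$ be an irreducible factor of $\chi$. Since $\mathcal J\subseteq(\chi_0)$, the matrix $K$ is not in the row module of $G$ over the localization at $(\chi_0)$. Proposition~\ref{prop:val} gives a polynomial vector $\xi$ and an integer $a\ge0$ such that $\chi_0^{a+1}$ divides $G\xi$, while an entry of $K\xi$ equals $\chi_0^aR$ with $\chi_0\nmid R$. By Lemma~\ref{lm:small}, $R_h$ does not vanish at any nonzero zero of $\chi_{0,h}$. At such a zero, $K_h\xi_h$ vanishes to lower order than $G_h\xi_h$, so the zero is a hidden mode.

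\step{2} Clearly (iii) implies (ii). Assume (ii). Lemma~\ref{lm:nec} gives the margin. If the system were not nonanticipating, Proposition~\ref{prop:val} would give a vector $\xi$ with $\ord(K_h\xi)<\ord(G_h\xi)$. This contradicts \eqref{eq:freq} as $\lambda\to+\infty$.

\step{3} Assume (i), and consider the ideal $\cI=\{g\in\cT:gK_h\in\cT G_h\}$. Let $a$ be the least order of the $f_{i,h}$ at $0$. By Lemma~\ref{lm:small}, Proposition~\ref{prop:hor} applies to the functions $f_{i,h}/s^a$. We obtain $s^a=\sum\varphi_if_{i,h}$, with $e^{-Ms}\varphi_i\in\cT$ for a large integer $M$.

By Step 1, $\chi_h$ has no zero other than $0$ in some half-plane $\re s>-\beta$. Lemma~\ref{lm:qp} then gives $s^Me^{-Ms}/\chi_h\in\cT$, after increasing $M$. Since every $\chi_hf_{i,h}$ lies in $\cI$, it follows that
\[
s^{a+M}e^{-2Ms}\in\cI .
\]

It remains to remove the delay. By nonanticipation, clearing denominators of order zero produces an element $P-g\in\cI$. Here $P\ne0$ is a polynomial and $g$ is a quasi-polynomial with $\ord g>0$. Choose $j$ with $j\ord g\ge2M$. Then $s^{a+M}g^j$ and $P^j-g^j$ both lie in $\cI$, and so does the polynomial $s^{a+M}P^j$. Thus $b\,\eps^\nu K_h\in\cA G_h$ for some $\nu$ and some elementary $b$. Lemma~\ref{lm:suff} gives (iii).
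\end{proof}

Lemma~\ref{lm:small} does not give a useful value of the index. For transversal systems, we replace its pointwise bound by an integral bound and show that one derivative is enough.

\begin{lemma}\label{lm:key}
Let $q\ge1$. For almost every $h\in U$ there is an elementary $b$ such that $b\,\eps I_n\in\cA G_h$.
\end{lemma}
\begin{proof}
Let $f(\eps,\zeta)$ be the vector of maximal minors of $H$. By Cramer's rule, it suffices to show that $b\eps$ lies in the ideal of $\cA$ generated by the entries of $f_h$. It is enough to work near a fixed $h^0\in U$. Since $S(0)$ is injective, we may assume that $f_1(0,0)\ne0$. Choose $\rho_1>1$ such that $|f_{1,h}(s)|\ge c$ for $\re s\ge\rho_1-1$ and $h$ near $h^0$.

\step{1} Put $F(\rho,\theta,h)=|f(0,\zeta_h(\rho,\theta))|$. We claim that there are $\beta\in(0,\frac12)$ and a bounded neighborhood $U_1$ of $h^0$ with
\begin{equation}\label{eq:torus}
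\int_{U_1}\int_{-\beta}^{\rho_1}\int_{[0,2\pi]^k}F^{-7/2}\,d\theta\,d\rho\,dh<\infty .
\end{equation}
Near a zero of $F(\cdot,\cdot,h^0)$ with $\rho\ge0$, formula \eqref{eq:schur} and the Cauchy--Binet formula show that $F$ is comparable to $\det(\Xi^*\Xi)^{1/2}$. The real and imaginary parts of the entries of $\Xi$ are part of a real coordinate system there.

Now $\det(\Xi^*\Xi)^{1/2}$ is the product of the distances of each column from the span of the preceding ones. Each span has real codimension at least $2q+2\ge4$. Integration column by column, starting with the last, shows that the power $-7/2$ is locally integrable. Compactness of $[0,\rho_1]\times[0,2\pi]^k$ yields \eqref{eq:torus}.

\step{2} We transfer \eqref{eq:torus} to the frequencies $s=\rho+i\omega$. Let $U_0$ be a neighborhood of $h^0$ with compact closure in the interior of $U_1$. For large $|\omega|$, cover $U_0$ by nonoverlapping cubes $Q\subset U_1$ of side $2\pi/|\omega|$. For $h,\tilde h\in Q$ and $-\beta\le\rho\le\rho_1$,
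\[
F(\rho,-\omega h,\tilde h)\le M\big(|f_h(s)|+|\omega|^{-1}\big),
\]
because $|\eps|$ and $|h-\tilde h|$ are $O(1/|\omega|)$. As $h$ runs through $Q$, the phase $-\omega h$ covers the torus once. Integrate in $h$ and average in $\tilde h$ to get
\[
\int_Q\big(|f_h(s)|+|\omega|^{-1}\big)^{-7/2}dh\le M\int_Q\int_{[0,2\pi]^k}F(\rho,\theta,\tilde h)^{-7/2}\,d\theta\,d\tilde h .
\]
Sum over the cubes and integrate in $\rho$. By \eqref{eq:torus}, the result is bounded uniformly for $|\omega|\ge\omega_0$, say. Since $|\omega|^{-7/6}$ is integrable there, almost every $h\in U_0$ satisfies
\begin{equation}\label{eq:strip}
\int_{|\omega|\ge\omega_0}\int_{-\beta}^{\rho_1}|\omega|^{-7/6}\big(|f_h(s)|+|\omega|^{-1}\big)^{-7/2}\,d\rho\,d\omega<\infty .
\end{equation}

\step{3} Fix such an $h$. Both $f_h$ and its derivative are bounded on $\re s\ge-\beta$. Suppose that $|f_h(s)|\le1/|\omega|$ at a point of the strip $-\beta\le\re s\le\rho_1$ with $|\omega|$ large. Then the disc of radius $1/|\omega|$ about that point contributes at least
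\[
c|\omega|^{-2-7/6+7/2}=c|\omega|^{1/3}
\]
to \eqref{eq:strip}. Hence $|f_h(s)|>1/|\omega|$ on the strip for all sufficiently large $|\omega|$.

In particular, the entries of $f_h$ have finitely many common zeros in $\re s\ge-\beta$. Let $b$ be the elementary function with these zeros, counted with multiplicity, and put $g=f_h/b$. The vector $g$ has no zero in the closed half-plane, $g$ and $g'$ are bounded, and $|g_1|\ge c$ for $\re s\ge\rho_1-1$. By \eqref{eq:strip},
\begin{equation}\label{eq:Lp}
|\eps|\,|g|^{-3}\in L^{7/6}\big(\{-\beta<\re s<\rho_1\}\big).
\end{equation}

\step{4} We solve $\sum X_ig_i=\eps$ on $\Pi=\{\re s>-\beta\}$. Let $\vartheta$ be a smooth function of $\re s$, equal to $1$ for $\re s\le\rho_1-1$ and to $0$ for $\re s\ge\rho_1$. Set
\[
\varphi_i=\vartheta\,\frac{\bar g_i}{|g|^2}+(1-\vartheta)\,\frac{\delta_{i1}}{g_1},\qquad a_{ij}=\eps\,\varphi_i\,\bar\partial\varphi_j .
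\]
Then $\sum\varphi_ig_i=1$, $|\varphi_i|\le M|g|^{-1}$ and $|\bar\partial\varphi_i|\le M|g|^{-2}$. The $a_{ij}$ vanish for $\re s\ge\rho_1$. Extended by zero, they belong to $L^{7/6}(\C)$ by \eqref{eq:Lp}.

Choose $L>\rho_1+2$, and let
\[
\Gamma(s)=\frac1{\pi s}\Big(\frac L{s+L}\Big)^2\quad\text{for }\re s>1-L,\qquad\Gamma(s)=0\quad\text{otherwise}.
\]
Then $\Gamma\in L^1(\C)$, and $\bar\partial\Gamma$ is the Dirac measure at $0$ on the half-plane $\re s>1-L$. That half-plane contains every difference of a point of $\Pi$ and a point of the support of $a_{ij}$. Thus the planar convolution $\Psi_{ij}=\Gamma*a_{ij}$ lies in $L^{7/6}(\C)$ and satisfies $\bar\partial\Psi_{ij}=a_{ij}$ on $\Pi$. Define
\[
X_i=\eps\varphi_i+\sum_j(\Psi_{ij}-\Psi_{ji})g_j .
\]
Antisymmetry gives $\sum X_ig_i=\eps$. Since $\sum_jg_j\bar\partial\varphi_j=0$, we also have $\bar\partial X_i=\eps\bar\partial\varphi_i-\eps\bar\partial\varphi_i=0$. So $X_i$ is holomorphic on $\Pi$.

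\step{5} By \eqref{eq:Lp}, $\eps\varphi_i$ is in $L^{7/6}$ of the strip, and it is $O(|\eps|)$ for $\re s\ge\rho_1$. Hence $X_i$ has uniformly bounded $L^{7/6}$ norms on the vertical strips of width $\beta$ in $\Pi$. Apply the mean value inequality for $|X_i|^{7/6}$ on discs of radius $\beta/2$. It shows that, on $\re s>-\beta/2$, the function $X_i$ is bounded and has uniformly bounded $L^{7/6}$ norms on vertical lines. It therefore belongs to $H^2$ of that half-plane, and so to $\cA$. Finally, $\sum X_if_{i,h}=b\eps$.
\end{proof}

We can now state the counterpart of the theorem of \cite{JBT}.

\begin{theorem}\label{thm:main}
Let $m+p>n$, and let $U$ be the open set of delay vectors at which \eqref{sys} is transversal.
\begin{enumerate}
\item[(a)] For almost every $h\in U$, a derivative-free estimator exists if, and only if, the system is partially causal detectable. For almost every $h\in U$, an estimator of index one exists if, and only if, the system is partially detectable.
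\item[(b)] For every $h\in U$, strong partial causal detectability implies that a derivative-free estimator exists. For all $h$ in a residual subset of $U$, it is necessary for the existence of an estimator of any finite index.
\end{enumerate}
In each sufficiency statement, the estimator can be taken in the form \eqref{eq:filter}.
\end{theorem}
\begin{proof}
Partial detectability is necessary in all cases, by Lemma~\ref{lm:nec}. The assertion on index one then follows from Lemmas~\ref{lm:key} and~\ref{lm:suff}.

\step{1} We prove necessity in (a). Let $h$ be rationally independent, let $\zeta=\zeta_h(\rho,\theta)$ with $\rho\ge0$, and let $S(\zeta)\xi_2=0$. By Kronecker's theorem, there are $\lambda_j=\rho+i\omega_j$ with $\omega_j\to\infty$ and $e^{-h\lambda_j}\to\zeta$. In the coordinates \eqref{eq:blocks}, put
\[
\xi^j=\big(\lambda_j^{-1}A_{12}(\zeta)\xi_2,\ \xi_2\big).
\]
Then $G_h(\lambda_j)\xi^j\to0$. So \eqref{eq:freq} with $\nu=0$ shows that $K(\zeta)$ annihilates $(0,\xi_2)$. Since $S(0)$ is injective, this proves \eqref{eq:pc}.

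\step{2} We prove sufficiency in (a). For almost every $h$, Lemma~\ref{lm:local} shows that partial causality implies $K\in\cO_\zeta H(0,\cdot)$ for all $\zeta\in\Sigma_h$. By faithful flatness and compactness, there are finitely many $g_i\in\C[\zeta]$, without a common zero on $\Sigma_h$, such that $g_iK\in\C[\zeta]H(0,\cdot)$. Lemma~\ref{lm:AS} now gives $K_h=X\,[H(0,\cdot)]_h$ with $X$ over $\cA$.

Since $H-H(0,\cdot)$ is divisible by $\eps$, we obtain
\[
K_h=XH_h+\eps K'\qquad\text{with $K'$ over $\cA$}.
\]
Lemma~\ref{lm:key} yields $bK_h\in\cA G_h$, and Lemma~\ref{lm:suff} applies with $\nu=0$.

\step{3} We prove sufficiency in (b). By Lemma~\ref{lm:local}(a) and (b), there are $g_i\in\C[\eps,\zeta]$ such that $g_iK\in\C[\eps,\zeta]H$ and the $g_i(0,\cdot)$ have no common zero on $\Sigma_h$. Lemma~\ref{lm:AS} gives $(1+\eps a)K_h\in\cA G_h$ for some $a\in\cA$.

For small $\beta>0$, the function $1+\eps a$ has finitely many zeros in $\re s\ge-\beta$. Let $b$ be the elementary function with these zeros. Then $b/(1+\eps a)$ is holomorphic there and equals $1+O(1/|s|)$, so it belongs to $\cA$. Hence $bK_h\in\cA G_h$, and Lemma~\ref{lm:suff} applies.

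\step{4} Let $h$ and $\zeta^*=\zeta_h(\rho^*,\theta^*)$ be as in Lemma~\ref{lm:local}(c). We claim that $h$ is a limit of delay vectors $\tilde h$ for which
\begin{equation}\label{eq:bad}
G_{\tilde h}(\lambda)\xi=0,\quad K_{\tilde h}(\lambda)\xi\ne0\qquad\text{for some $\xi$ and some $\lambda$ with $\re\lambda>0$}.
\end{equation}
Let $\Xi$ be the column in \eqref{eq:schur} at $\zeta^*$. For large $\omega$, choose $N_\omega\in\Z^k$ nearest to $\omega h/2\pi$. For $(\rho,\theta)$ near $(\rho^*,\theta^*)$, put
\[
\tilde h=(2\pi N_\omega-\theta)/\omega,\qquad\lambda=\rho+i\omega .
\]
Then $\tilde h\to h$ as $\omega\to\infty$, and $e^{-\tilde h\lambda}=\zeta_{\tilde h}(\rho,\theta)$. The maps
\[
(\rho,\theta)\mapsto\Xi\big((\lambda+1)^{-1},e^{-\tilde h\lambda}\big)
\]
therefore converge in $C^1$ to the submersion $\Xi(0,\zeta_h(\rho,\theta))$, which vanishes at $(\rho^*,\theta^*)$. By the implicit function theorem, they have zeros that tend to $(\rho^*,\theta^*)$.

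At the corresponding points $(\eps,\zeta)$ we have $\eps\ne0$, and $\ker G=\ker H$ is a line. Moreover, $\eps^{-\iota(h)}K|_{\ker H}\ne0$ by continuity. This proves \eqref{eq:bad}.

\step{5} We prove necessity in (b). For $j\ge1$, let $F_j$ be the set of $h\in U$ for which \eqref{eq:spc} fails and
\[
|K_h(\lambda)\xi|\le j(1+|\lambda|)^j|G_h(\lambda)\xi|\qquad\text{for all $\xi$ and all $\re\lambda>0$}.
\]
Strong partial causality is an open condition on $h$, so $F_j$ is closed in $U$. If $F_j$ contained a ball, Lemma~\ref{lm:local}(b), (c) and Step 4 would give a point of that ball satisfying \eqref{eq:bad}. This contradicts the displayed inequality. Thus $\bigcup_jF_j$ is meagre. By Lemma~\ref{lm:nec}, it contains every $h\in U$ at which \eqref{eq:spc} fails and an estimator exists.
\end{proof}

\begin{corollary}\label{cor}
Fix $E$, dimensions with $m+p>n$, and a positive bound on the degrees of $A$ and $C$. For almost every $(A,C,h)$, every $B$ and $D$, and every $\alpha>0$, the functional $z=Ex$ has a derivative-free estimator of rate $\alpha$.
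\end{corollary}
\begin{proof}
Let $\mathcal S$ be the set of triples with $E\in\cA G_h$. For each $j$, the triples that admit a kernel with $\int e^{t/j}\,d|\mu|\le j$ form a closed set, by weak$^*$ compactness. Hence $\mathcal S$ is a Borel set. Condition \eqref{eq:pc} holds for $K=E$. By Proposition~\ref{prop:gen}, Step 2 above and Fubini's theorem, $\mathcal S$ has full measure.

For a positive integer $\alpha$, the matrix $G_h(s-\alpha)$ belongs to the system in which $\bar A(\zeta)$ is replaced by
\[
\alpha\bar E+\bar A(e^{\alpha h_1}\zeta_1,\dots,e^{\alpha h_k}\zeta_k).
\]
For fixed $h$, this is an affine bijection of the coefficient space. So almost every triple satisfies $E=X_\alpha(s)G_h(s-\alpha)$, with $X_\alpha$ over $\cA$, for all such $\alpha$. The kernel of $X_\alpha(s+\alpha)$ gives an estimator \eqref{eq:filter} of rate $\alpha$, and of every smaller rate.
\end{proof}

\begin{remark}
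If $k\le2q$, a dimension count shows that a transversal $S$ has full column rank on $\Sigma_h$. Both \eqref{eq:pc} and \eqref{eq:spc} then hold for every $K$. The two criteria can therefore differ only if $k\ge2q+1$. The first such case is $k=3$, $q=1$.
\end{remark}

\section{Illustration}\label{sec:ex}
Both examples have the form
\begin{equation}\label{eq:ex}
\dot x_1=-x_1+x_2+d_1,\qquad y=S(\sigma)x_2+d_2,\qquad z=x_1,
\end{equation}
with a scalar unknown input $x_2$ and two outputs. Here $q=1$ and $K=E=\begin{bmatrix}1&0\end{bmatrix}$, so the rank identity \eqref{eq:pc} holds. The hidden modes are $-1$ and the common zeros of the two entries of $S_h$. In both cases $S(0)\ne0$, so the system is nonanticipating by \eqref{eq:na}.

\begin{example}\label{ex1}
Let $k=3$ and
\[
S(\zeta)=\begin{bmatrix}2+5\zeta_1-5\zeta_2\\2+5\zeta_2-5\zeta_3\end{bmatrix},\qquad h^0=(1,2,1).
\]

\step{1} The zeros of $S$ are given by $\zeta_1=\zeta_2-\frac25$ and $\zeta_3=\zeta_2+\frac25$. They satisfy
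\begin{equation}\label{eq:par}
|\zeta_1|^2+|\zeta_3|^2-2|\zeta_2|^2=\tfrac8{25}.
\end{equation}
On $\Sigma_{h^0}$, the left side equals $2t-2t^2$ with $t=e^{-2\rho}$. Also $|\zeta_1|=|\zeta_3|$, so $\zeta_2$ is purely imaginary. There are thus exactly four zeros on $\Sigma_{h^0}$, given by $t\in\{\frac15,\frac45\}$ and $\zeta_2=\pm it$.

\step{2} At one of these zeros, let $(\dot\rho,\dot\theta)$ be in the kernel of the derivative of $S$. Then $\dot\zeta_1=\dot\zeta_2=\dot\zeta_3$, so the left side of \eqref{eq:par} is stationary. Since $t\ne\frac12$, this forces $\dot\rho=0$. The common value of the $\dot\zeta_j$ is then orthogonal to both $\zeta_1$ and $\zeta_2$ in $\C=\R^2$, and hence it is zero. The derivative $\R^4\to\C^2$ is therefore bijective. It follows that, on a neighborhood $U_0$ of $h^0$, the system is transversal and $S$ has a zero on $\Sigma_h$.

\step{3} At a zero of $S$, the vector $(1,\lambda+1)$ lies in $\ker G(\lambda,\zeta)$ but not in $\ker K$. So \eqref{eq:spc} fails throughout $U_0$. The entries of $S$ are coprime, and $S_h(0)\ne0$. By Lemma~\ref{lm:small}, the function $S_h$ has no zero for almost every $h$. These $h$ form a $G_\delta$ set, which is consequently residual as well.

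\smallskip
Theorem~\ref{thm:main} now shows that \emph{a derivative-free estimator exists for almost every $h\in U_0$, while no estimator of finite index exists for a residual set of $h\in U_0$}. Both sets may be chosen to consist of rationally independent vectors with $\Lambda_h=\{-1\}$. Hence, in Theorems~\ref{thm:all} and~\ref{thm:main}(a), ``almost every'' cannot be replaced by ``every rationally independent''.
\end{example}

\begin{example}\label{ex2}
Let $k=2$ and $S(\zeta)=\begin{bmatrix}1-\zeta_1&1+\zeta_2\end{bmatrix}^\top$. The system is not transversal, because of the zero $(1,-1)$. If $h_2/h_1$ is irrational, then $\Lambda_h=\{-1\}$. By Theorem~\ref{thm:all}, an estimator of finite index exists for almost every $h$.

Take $\lambda=2\pi ij/h_1$ and $\xi=(1,\lambda+1)$ in \eqref{eq:freq}. A derivative-free estimator would require
\[
\inf_{j\ge1}\ j\dist\big(jh_2/h_1-\tfrac12,\ \Z\big)>0 .
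\]
By the inhomogeneous Khintchine theorem \cite{Szu}, for almost every ratio this distance is smaller than $1/(j\log j)$ for infinitely many $j$. So for almost every $h$ there is no derivative-free estimator, although the system is partially detectable and satisfies \eqref{eq:pc}. Transversality cannot be omitted from Theorem~\ref{thm:main}(a).
\end{example}

\section{Conclusion}\label{sec:con}
The equivalence between partial causal detectability and derivative-free estimation extends to almost all delays, for transversal systems with more equations than unknowns. For the same systems, delays that are typical in the sense of Baire obey a stronger rank criterion. If finitely many derivatives are allowed, an exact criterion holds for every system and almost all delays.

Two questions remain open. The first is to determine, for almost all delays, the least index of a system that is not transversal. The second is to decide whether a given rationally independent vector of algebraic delays lies outside the exceptional null sets, on which our proofs give no information.

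\end{document}
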